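\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{exam}[prop]{Example}

\title{\bf Rapid Mixing of MpCN for\\ Elliptical Covariance Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the mixed preconditioned Crank--Nicolson (MpCN) algorithm of Beskos and Kamatani on the posterior of a $q\times q$ scatter matrix, given $n$ observations, a centred elliptical likelihood and an Inverse-Wishart prior. The density generator is smooth and bounded and satisfies Maronna's two monotonicity conditions, which allow tails from Gaussian to Cauchy and heavier. These posteriors need not be log-concave, and the geometry in which MpCN moves has negative curvature. We prove that, for $n\ge q+25$ and an explicit step size that does not use the observed values, MpCN mixes rapidly for \emph{every} data set. Under a stronger monotonicity condition, met by Gaussian, hyperbolic and stretched-exponential generators, the spectral gap is at least $c/q^2$, where $c$ depends only on the generator. In general, including all Student laws, the mixing time from an explicit start is polynomial in $q$, $n$, the prior degrees of freedom and a logarithmic measure of the scale of the data. Geometric ergodicity holds for all sample sizes and all tunings. The main tool is a Poincar\'e inequality that is not destroyed by the curvature, obtained by upcasting the posterior to complex matrices.
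\end{abstract}

\noindent{\it Keywords:} Spectral Gap; Poincar\'e Inequality; Robust Covariance Estimation; Heavy Tails.

\section{Introduction}

Covariance matrices are often estimated under an elliptical model, because heavy tails limit the influence of outliers. The Inverse-Wishart prior is then no longer conjugate. \citet{bk} proposed a general sampler for posteriors on positive definite matrices, the mixed preconditioned Crank--Nicolson (MpCN) algorithm, which extends the vector method of \citet{kam}. It is a Metropolis random walk that commutes with linear changes of coordinates and uses only values of the target density. Their experiments indicate that it handles light and heavy tails alike. However, they left the proof of geometric ergodicity unfinished, even for Wishart targets, and did not analyse the effect of dimension.

This paper proves a quantitative form of that robustness for non-conjugate posteriors. Let $y_1,\dots,y_n\in\RR^q$ be modelled as independent with density $\det(\Sigma)^{-1/2}g(y^\top\Sigma^{-1}y)$, and give $\Sigma$ an Inverse-Wishart prior with $r>q-1$ degrees of freedom. We assume that $g$ is smooth, positive and bounded on $(0,\infty)$, and that $\ell=-\log g$ satisfies
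\begin{equation}\label{eq:mar}
\ell'(u)\ \text{is positive and non-increasing},\qquad u\,\ell'(u)\ \text{is non-decreasing}.
\end{equation}
These are the monotonicity conditions of \citet{mar} for M-estimators of scatter. Nothing is assumed about the data, which need not come from the model. Our results are as follows, with $c>0$ an absolute constant.

(i) Suppose that $n\ge q+25$ and that $u^{1-\beta}\ell'(u)$ is non-decreasing for some $\beta\in(0,1]$. With an explicit tuning, the spectral gap of MpCN is at least $c\beta^2/q^2$. This bound does not involve the sample size, the data or the prior. Its order in the number of parameters is that of optimally scaled Random-Walk Metropolis on a standard Gaussian \citep{alpw}.

(ii) Under \eqref{eq:mar} alone, with $n\ge q+25$ and the same tuning, MpCN mixes from an explicit start in time polynomial in $q$, $n$, $r$ and a logarithmic scale parameter $L$. For Student's law with $\nu>0$ degrees of freedom, the gap is at least $c/\{nq^2(\nu+q)L^2\}$ whenever $L\le e^n$. At this tuning the factors $n$ and $L^2$ are necessary. Polynomial bounds also hold for $26\le n<q+25$ if $r+n$ is an even integer.

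(iii) Both results follow from a Poincar\'e inequality in the affine-invariant metric, Theorem~\ref{th:PI}. In the setting of (i), with $\beta\ge e^{-n}$, its constant is of order $1/\{\beta(r+n)\}$ in every dimension.

(iv) For every $n\ge0$ and every tuning, MpCN is geometrically ergodic on these posteriors. The case $n=0$ is the Wishart problem left open by \citet{bk}.

The difficulty is that neither usual notion of convexity suffices. The posterior need not be log-concave in $\Sigma$ or in $\Sigma^{-1}$, so the inequality of \citet{bl} and the samplers of \citet{kv} do not apply to it directly. It is log-concave along geodesics of the affine-invariant metric, which is what makes the mode easy to find \citep{wie}. But that metric has Ricci curvature $-q/4$ in trace-free directions, and the Bakry--\'Emery criterion fails even for a Wishart law. Mixing bounds on manifolds such as those of \citet{gs} and \citet{gw} assume non-negative curvature or take the isoperimetric constant as an input.

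For normal scale mixtures, data augmentation samplers are known to be geometrically ergodic under various conditions, also with unknown regression coefficients \citep{rh,hjkq,ham}. Those results are qualitative. \citet{mfy} give quantitative bounds for heavy-tailed $\kappa$-concave laws on $\RR^d$, a different class of targets. We know of no published mixing bound for the class \eqref{eq:mar} that is polynomial and valid for all data. Our proof takes the upcasting idea of \citet{bk} to complex matrices, where H\"ormander's $\bar\partial$-estimate replaces the Brascamp--Lieb inequality. This use of the estimate on invariant functions is due to \citet{ber}; see also \citet{ce} and \citet{rot}. It gives an inequality with an unbounded weight, which we then remove.

Section~\ref{sec:meas} defines the targets and their upcasting. Section~\ref{sec:mpcn} reduces the analysis of MpCN to a Poincar\'e inequality, and Section~\ref{sec:PI} proves that inequality. Section~\ref{sec:erg} contains the results for MpCN, and Section~\ref{sec:concl} lists open questions.

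\textbf{Notation:} $M(p,q)$ denotes the real $p\times q$ matrices, $P^+(q)$ the real symmetric positive definite $q\times q$ matrices, and $\preceq$ the positive semi-definite order. $Df$ is the gradient of a function of a symmetric matrix for the Frobenius inner product, and $\partial_vf=\tr(v\,Df)$. We write $\EE$ and $\Var$ for the mean and variance under the target, unless another law is indicated. Outside Appendix~\ref{app:GE}, $c$ and $C$ are positive absolute constants that may change between appearances.

\section{Measures on the Cone}\label{sec:meas}

\subsection{Reference Measure and Metric}

The measure and the distance
\[
\mu(\dif S)=\det(S)^{-(q+1)/2}\prod_{i\le j}\dif S_{ij},\qquad
\mathsf d(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_F
\]
are invariant under $S\mapsto S^{-1}$ and under $S\mapsto B^\top SB$ for invertible $B$. Closed balls are compact, and $\mathsf d(S,S')\le t$ implies $e^{-t}S\preceq S'\preceq e^tS$. The lengths of a tangent vector and of a gradient at $S$ are given by
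\[
|v|=\|S^{-1/2}vS^{-1/2}\|_F,\qquad |\nabla f|^2=\tr(S\,Df\,S\,Df).
\]
The Poincar\'e constant $C_P(\Pi)$ is the least number such that $\Var f\le C_P(\Pi)\,\EE|\nabla f|^2$ for all bounded $\mathsf d$-Lipschitz $f$. Adding a function of oscillation at most $\delta$ to the log-density changes the constant in such an inequality, weighted or not, by a factor at most $e^\delta$ \citep{hs}.

If $\Pi$ has a positive $C^1$ Lebesgue density $\varrho$, we set $\dv_\Pi v=\varrho^{-1}\dv(\varrho v)$. Then $\EE[f\dv_\Pi v]=-\EE[\partial_vf]$ for $C^1$ vector fields $v$ and compactly supported Lipschitz $f$.

\subsection{Target Distributions}

We work with $S=\Sigma^{-1}$. Let $N>q-1$, let $A_0,\dots,A_n\succeq0$, and consider $\Pi(\dif S)=\pi(S)\mu(\dif S)$ with
\begin{equation}\label{eq:target}
\pi(S)\propto\det(S)^{N/2}e^{-\Phi(S)},\qquad
\Phi(S)=\tfrac12\tr(A_0S)+\sum_{i=1}^n\ell_i(u_i),\qquad u_i=\tr(A_iS).
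\end{equation}
Terms with $A_i=0$ are constants and contribute nothing to derivatives. The Wishart law $W_q(N,T)$ is the case $n=0$, $A_0=T^{-1}$. Throughout,
\[
a:=N-q-1 .
\]

\begin{defi}\label{def:type}
The target \eqref{eq:target} is \emph{of Maronna type, with index $\beta$}, if each $\ell_i$ is smooth on $(0,\infty)$, has a finite limit $\ell_i(0)$ and satisfies \eqref{eq:mar}, and if one of the following holds.
\begin{itemize}
\item[(E)] $A_0+\dots+A_n\succ0$, $\beta\in(0,1]$, and each $u^{1-\beta}\ell_i'(u)$ is non-decreasing.
\item[(G)] $A_0\succ0$, $n\ge1$ and $\beta=1/(nKL^2)$, where
\[
K=1+\min\Big\{Nq,\ \max_i\sup_{u>0}u\,\ell_i'(u)\Big\},\quad
L=\log\Big\{8+8\lambda_{\max}\Big(A_0^{-1}\frac1n\sum_{i=1}^n\frac{A_i}{\sigma_i}\Big)\Big\},
\]
and $\sigma_i>0$ are any numbers with $\ell_i(\sigma_i)-\ell_i(0)\le1/n$.
\end{itemize}
\end{defi}

Case (E) forces $\ell_i(u)$ to grow at least like $u^\beta$. The general case (G) puts no further condition on the $\ell_i$. In both cases \eqref{eq:target} can be normalised.

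\begin{exam}\label{ex:ell}
With prior $S\sim W_q(r,T)$, the posterior of the Introduction has $N=r+n$, $A_0=T^{-1}$, $A_i=y_iy_i^\top$ and $\ell_i=-\log g$. Case (E) contains the generators $g(u)\propto\exp(-u^\beta/2)$, $0<\beta\le1$, and the hyperbolic generator $\exp(-\sqrt{1+u})$, for which $\beta=1/2$. It also allows Jeffreys' prior, $r=0$ and $A_0=0$, when the data span $\RR^q$.
\end{exam}

\begin{exam}
Case (G) contains every bounded normal scale mixture
\[
g(u)\propto\int\exp(qs/2-e^su/2)\,m(s)\,\dif s
\]
with $m$ log-concave. Indeed $g$ is log-convex by H\"older's inequality, and $g(e^t)$ is log-concave by Pr\'ekopa's theorem. This includes the Student, slash and normal inverse Gaussian laws.
\end{exam}

The function $\Phi$ is concave. We shall use
\[
G(S)=D\Phi(S)=\tfrac12A_0+\sum_i\ell_i'(u_i)A_i\succ0,\qquad
\lambda(S)=\lambda_{\min}(SG),\qquad \tau(S)=\tr(SG).
\]
By \eqref{eq:mar}, $(u/u')\ell_i'(u)\le\ell_i'(u')\le\ell_i'(u)$ for $u\le u'$. Consequently $\log\lambda$ is $2$-Lipschitz, $\log\tau$ is $1$-Lipschitz, and
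\begin{equation}\label{eq:mono}
S\preceq S'\preceq(1+t)S\quad\Longrightarrow\quad(1+t)^{-1}G(S)\preceq G(S')\preceq G(S).
\end{equation}

\subsection{Upcasting Onto Complex Matrices}

Call $N>q-1$ \emph{admissible} if it is an even integer or if $N>2q-2$. For even $N$, let $\mathcal Z=\CC^{(N/2)\times q}$ and let $\nu_N$ be Lebesgue measure. For other admissible $N$, let $\mathcal Z=\mathrm{GL}(q,\CC)$ and $\nu_N(\dif Z)=|\det Z|^{N-2q}\,\mathrm{Leb}(\dif Z)$.

\begin{lem}\label{lem:up}
If $N$ is admissible, the image of $\nu_N$ under $Z\mapsto S=\operatorname{Re}(Z^*Z)$ is a positive multiple of $\det(S)^{N/2}\mu(\dif S)$.
\end{lem}

\begin{proof}
For $\Theta\in P^+(q)$ we have $\tr(\Theta S)=\|Z\Theta^{1/2}\|_F^2$. The substitution $Z\mapsto Z\Theta^{-1/2}$ gives
\[
\int e^{-\tr(\Theta S)}\nu_N(\dif Z)=\det(\Theta)^{-N/2}\int e^{-\|Z\|_F^2}\nu_N(\dif Z).
\]
The last integral is finite. When $\mathcal Z=\mathrm{GL}(q,\CC)$, this is because $N/2-q>-1$, while $|\det Z|^2$ for a standard complex Gaussian matrix is a product of independent Gamma variables with shapes $1,\dots,q$. The measure $\det(S)^{N/2}\mu(\dif S)$ has the same Laplace transform, up to a constant.
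\end{proof}

For even $N$ this is the upcasting $S=x^\top x$, $x\in M(N,q)$, of \citet{bk}, with the rows of $x$ paired into real and imaginary parts. We use it only in the proof, not in the algorithm.

\section{The MpCN Kernel}\label{sec:mpcn}

\subsection{Definition}

Fix an integer $p\ge q$ and $\rho\in[0,1)$. Given $S=x^\top x$ with $x\in M(p,q)$, draw $V^{-1}\sim W_q(p,S^{-1})$ and then $w\in M(p,q)$ with independent $N(0,V)$ rows. Propose
\[
S'=z^\top z,\qquad z=\rho^{1/2}x+(1-\rho)^{1/2}w,
\]
and accept with probability $\alpha(S,S')=\min\{1,\pi(S')/\pi(S)\}$. Write $Q$ for the proposal kernel and $P$ for the Metropolis kernel. By construction, $Q$ commutes with the maps $S\mapsto B^\top SB$.

We take three facts from \citet[Proposition 3.2, Theorem 3.3, Propositions 3.4 and C.2]{bk}.
\begin{itemize}
\item $Q$ is $\mu$-reversible, and $S'=S^{1/2}\epsilon S^{1/2}$, where the law of $\epsilon$ does not depend on $x$ and equals the law of $\epsilon^{-1}$.
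\item The inverse of an MpCN chain is the MpCN chain for the inverted target. Thus our results apply equally to $S$ and to $\Sigma$.
\item $P$ is a positive self-adjoint operator on $L^2(\Pi)$.
\end{itemize}
The spectral gap is therefore $\gap(P)=\inf_f\mathcal E(f)/\Var f$, where
\[
\mathcal E(f)=\tfrac12\iint\{f(S')-f(S)\}^2P(S,\dif S')\Pi(\dif S).
\]
The tuning enters our bounds through the step size $h$, which we compare with a threshold $h_0$:
\[
h:=\Big(\frac{1-\rho}{p}\Big)^{1/2},\qquad h_0:=\frac1{512\,q\sqrt{N+1}} .
\]

\subsection{Overlap and Acceptance Probability}

\begin{lem}\label{lem:Q}
Let $p\ge2q+2$. Then $\EE\epsilon=(1+b)I_q$ with $0\le b\le4qh^2$, and
\[
\|Q(S,\cdot)-Q(S_1,\cdot)\|_{\mathrm{TV}}\le\mathsf d(S,S_1)/(2h).
\]
\end{lem}

\begin{proof}
By invariance, take $S=I_q$. Then $\EE[w^\top w]=p\,\EE V=pI_q/(p-q-1)$, so $b=(1-\rho)(q+1)/(p-q-1)\le4qh^2$.

Let $S_1=e^H$ and $x_1=xe^{H/2}$. Since $h\le1/2$, we may assume $\|H\|_F\le1$. The Kullback--Leibler divergence between the laws of $(V,z)$ started from $x$ and from $x_1$ is
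\[
\frac p2\tr(e^H-I_q-H)+\frac{\rho p}{2(1-\rho)}\|e^{H/2}-I_q\|_F^2
\le\Big(\frac p2+\frac{\rho p}{2(1-\rho)}\Big)\|H\|_F^2=\frac{\|H\|_F^2}{2h^2}.
\]
Now apply Pinsker's inequality.
\end{proof}

\begin{lem}\label{lem:acc}
Let $\Pi$ be of Maronna type, $p\ge2q+2$ and $h\le h_0$. Then, for every $S$, $\int\alpha(S,S')Q(S,\dif S')\ge1/8$.
\end{lem}

\begin{proof}
Fix $S$, and put $G=G(S)$, $\tau=\tau(S)$ and $F(S')=\tr(GS')-\frac N2\log\det S'$. Concavity of $\Phi$ gives $\pi(S')/\pi(S)\ge e^{F(S)-F(S')}$.

Let $S_1=e^{-t}S$ with $t\ge0$, and let $S'=S_1^{1/2}e^HS_1^{1/2}$ with $H=\log\epsilon$, so that $S'\sim Q(S_1,\cdot)$. With $B=S_1^{1/2}GS_1^{1/2}$,
\[
F(S')-F(S_1)=\tr\{(B-\tfrac N2I_q)H\}+\tr\{B(e^H-I_q-H)\}.
\]
The law of $H$ is symmetric, so the first term is non-positive with probability at least $1/2$. The second is non-negative, with mean $b\tr B\le4qh^2\tau$. By Markov's inequality,
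\begin{equation}\label{eq:38}
Q\big(S_1,\{S':F(S')\le F(S_1)+32qh^2\tau\}\big)\ge3/8 .
\end{equation}
If $\tau\le2Nq$, take $t=0$. Then $32qh^2\tau\le1$, and the acceptance probability is at least $3/(8e)>1/8$.

If $\tau>2Nq$, take $t=h/(4\sqrt q)$. Since $h\le1/(512q^{3/2})$,
\[
F(S_1)-F(S)=-(1-e^{-t})\tau+tNq/2\le-t\tau/4\le-32qh^2\tau .
\]
Every point of the event in \eqref{eq:38} is therefore accepted from $S$. As $\mathsf d(S,S_1)=h/4$, Lemma~\ref{lem:Q} shows that this event has $Q(S,\cdot)$-probability at least $1/4$.
\end{proof}

\begin{prop}\label{prop:transfer}
Under the assumptions of Lemma~\ref{lem:acc},
\[
\gap(P)\ge\tfrac1{32}\big(1+16\sqrt{C_P(\Pi)}/h\big)^{-2}.
\]
\end{prop}

The proof is in Appendix~\ref{app:transfer}. It uses the close coupling argument of \citet[Lemma 19]{alpw}. For direct transfers of Poincar\'e inequalities to Metropolis chains on $\RR^d$, see \citet{ap}.

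\section{Poincar\'e Inequalities}\label{sec:PI}

\begin{theo}\label{th:PI}
Let $\Pi$ be of Maronna type with index $\beta$. Suppose that $N$ is admissible and $a\ge24$, and set
\[
\gamma=\frac{\beta a^2}{N},\qquad\gamma_*=\gamma\min\{1,\gamma\}^{24/a}.
\]
Then $C_P(\Pi)\le C/\gamma_*$.
\end{theo}

Always $\gamma_*\ge\min\{\gamma,\gamma^2\}$, and $\gamma_*\ge e^{-24}\gamma$ as soon as $\gamma\ge e^{-a}$.

We begin with a reduction. In either case of Definition~\ref{def:type}, take $\sigma_i$ as in (G), and replace $A_i$ by $A_i/\sigma_i$ and $\ell_i$ by $u\mapsto\ell_i(\sigma_i(1+u))$. By concavity, $\Phi$ changes by an amount in $[0,1]$, so $C_P$ changes by a factor at most $e$. The monotonicity conditions persist, because $u/(1+u)$ is increasing, and $\sup_uu\ell_i'(u)$ does not increase. We keep the values of $\beta$, $K$ and $L$. For the rest of this section we may thus assume that
\begin{equation}\label{eq:red}
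\ell_i\text{ is smooth on }(-1,\infty),\quad\ell_i'(0)\le1,\quad\text{and in case (G)}\quad\frac1n\sum_{i=1}^nA_i\preceq\frac{e^L}8A_0 .
\end{equation}

\subsection{A Weighted Inequality}

We use the theorem of \citet{hor} in the form given by \citet{dem}; see also \citet{blo}. Let $\varphi$ be smooth on a pseudoconvex domain, with positive definite Levi form $\mathcal H(Y)=\sum_{j,k}\varphi_{j\bar k}Y_j\bar Y_k$. Let $F$ be smooth and real, and put $|\bar\partial F|^2_{\mathcal H}=\sup_{Y\ne0}|\partial F(Y)|^2/\mathcal H(Y)$. If the right-hand side below is finite, there is a function $U$ with $\bar\partial U=\bar\partial F$ and
\begin{equation}\label{eq:hor}
\int|U|^2e^{-\varphi}\le\int|\bar\partial F|_{\mathcal H}^2\,e^{-\varphi}.
\end{equation}

\begin{prop}\label{prop:BL}
Let $N$ be admissible. Consider a probability measure of the form \eqref{eq:target}, with arbitrary smooth functions $k_i$ on $(-1,\infty)$ in place of the $\ell_i$. Suppose that
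\[
\Lambda(S):=\tfrac12A_0+\sum_i\min\{k_i'(u_i),\,k_i'(u_i)+u_ik_i''(u_i)\}\,A_i
\]
is positive definite for all $S\succeq0$. Then every compactly supported Lipschitz $f$ on $P^+(q)$ satisfies
\[
\Var f\le\EE\,\tr\big(S\,Df\,\Lambda^{-1}Df\big).
\]
\end{prop}

\begin{proof}
By mollification we may assume that $f$ is smooth. Put $F(Z)=f(\operatorname{Re}Z^*Z)$, with $F=0$ where $\operatorname{Re}Z^*Z$ is singular. Let $e^{-\varphi}$ be the Lebesgue density of the normalised measure $e^{-\Phi}\nu_N$. The domain $\mathcal Z$ is pseudoconvex, being the whole space or the complement of a hypersurface.

We have $u_i=\|ZA_i^{1/2}\|_F^2$, so the Levi form of $k_i(u_i)$ in direction $Y$ is
\[
k_i'(u_i)\tr(YA_iY^*)+k_i''(u_i)\,|\tr(YA_iZ^*)|^2 ,
\]
where $|\tr(YA_iZ^*)|^2\le u_i\tr(YA_iY^*)$. The term $\log|\det Z|$, when present, is pluriharmonic on $\mathcal Z$. Hence $\mathcal H(Y)\ge\tr(Y\Lambda Y^*)$. Also $\partial F(Y)=\tr(Df\,Z^*Y)$, so the Cauchy--Schwarz inequality gives
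\[
|\bar\partial F|^2_{\mathcal H}\le\tr(Z\,Df\,\Lambda^{-1}Df\,Z^*)=\tr(S\,Df\,\Lambda^{-1}Df).
\]

Take $U$ from \eqref{eq:hor}. Both $F$ and $\varphi$ are invariant under left multiplication of $Z$ by unitary matrices. Averaging $U$ over this action preserves the equation and does not increase the norm, so we may assume that $U$ is invariant too. Then $F-U$ is holomorphic and invariant, and therefore constant. On $\CC^{(N/2)\times q}$ this follows from its Taylor series and invariance under $Z\mapsto e^{\mathrm i\theta}Z$. On $\mathrm{GL}(q,\CC)$ it follows because the unitary group is a totally real submanifold of maximal dimension in a connected domain. Thus $\Var F\le\int|U|^2e^{-\varphi}$, and Lemma~\ref{lem:up} finishes the proof.
\end{proof}

\begin{lem}\label{lem:weight}
Let $\Pi$ be of Maronna type and satisfy \eqref{eq:red}, with $N$ admissible. For compactly supported Lipschitz $f$,
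\[
\Var f\le\frac{7e^4}{\beta}\,\EE\Big[\frac{\max\{1,\tau/(Nq)\}}{\lambda}\,|\nabla f|^2\Big].
\]
\end{lem}

\begin{proof}
Note that $G^{-1}\preceq S/\lambda$. In case (E), $\ell_i'\ge\ell_i'+u\ell_i''\ge\beta\ell_i'$. So Proposition~\ref{prop:BL} applies to $k_i=\ell_i$, with $\Lambda\succeq\beta G$.

In case (G) we add a bounded function that supplies the missing convexity. Let
\[
\psi(u)=\theta\big(L^{-1}\log(1+u)\big),\qquad\theta(t)=\arctan(t-2).
\]
We have $\theta'>0$ and $|\theta''|\le1$ everywhere, and $\theta',\theta''\ge1/7$ on $[0,1]$. Moreover $L\ge1$ and
\[
\psi'=\frac{\theta'}{L(1+u)},\qquad\psi'+u\psi''=\frac{L\theta'+u\theta''}{L^2(1+u)^2}.
\]
Both quantities are at least $1/\{7L^2(1+u)\}$ if $1\le1+u\le e^L$, and at least $-e^{-L}$ if $1+u>e^L$. For all $u\ge0$, therefore, both are at least $1/\{7L^2(1+u)\}-2e^{-L}$.

Take $k_i=\ell_i+\psi/n$. The $\ell_i$ make a non-negative contribution to $\Lambda$, so \eqref{eq:red} gives
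\[
\Lambda\succeq\frac14A_0+\frac1{7nL^2}\sum_i\frac{A_i}{1+u_i}.
\]
Since $u_i\ell_i'(u_i)\le\tau$, we have $(1+u_i)\ell_i'(u_i)\le1+u_i\ell_i'(u_i)\le K\max\{1,\tau/(Nq)\}$. It follows that
\[
\Lambda\succeq\frac{\beta}{7\max\{1,\tau/(Nq)\}}\,G .
\]
Apply Proposition~\ref{prop:BL} to the perturbed measure. The perturbation $n^{-1}\sum_i\psi(u_i)$ has oscillation less than $4$, so returning to $\Pi$ costs a factor $e^4$.
\end{proof}

\subsection{Removing the Weight}

At the mode of $\pi$ we have $SG=(N/2)I_q$, and there the weight in Lemma~\ref{lem:weight} is of order $1/(\beta N)$. It is large only where $\lambda$ is small or $\tau$ is large. We show that the target has a strong drift out of these two regions. The next lemma is a first-order form of the Lyapunov argument of \citet{bbcg}, combined with an exponential weight as in \citet{agm}. It holds for any $\Pi$ with a positive $C^1$ density.

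\begin{lem}\label{lem:hardy}
Let $\zeta$ be Lipschitz, and let $v$ be a $C^1$ vector field on a neighbourhood of $\{\zeta\ge0\}$. Suppose that $|v|\le1$, $\dv_\Pi v\ge2s>0$ and $\partial_v\zeta\ge-1$ almost everywhere on $\{\zeta\ge0\}$. Then, for $t>0$ and bounded Lipschitz $f$,
\[
\EE[f^21_{\{\zeta\ge t\}}]\le\frac4{s^2}\EE|\nabla f|^2+\frac2{e^{st}-1}\EE f^2 .
\]
\end{lem}

\begin{proof}
We may assume that $f$ has compact support, by multiplying it by $(1-\mathsf d(I_q,S)/j)_+$ and letting $j\to\infty$ at the end. Put $\omega=\exp(s\min\{\zeta_+,t\})-1$. Integration by parts gives
\[
2s\,\EE[f^2\omega]\le-\EE[\partial_v(f^2\omega)]\le2\EE[|f||\nabla f|\omega]+s\,\EE[f^2(\omega+1)].
\]
Using $2|f||\nabla f|\le sf^2/2+2|\nabla f|^2/s$, we get $\EE[f^2\omega]\le4s^{-2}\EE[|\nabla f|^2\omega]+2\EE f^2$. Divide by $e^{st}-1$.
\end{proof}

\begin{lem}\label{lem:field}
Let $\Pi$ be of Maronna type, with $a\ge24$. There is a smooth vector field $v\succeq0$ on $P^+(q)$ with $\tr(S^{-1}v)=1$ and
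\[
\dv_\Pi v\ge\frac{3a}8-\frac{32N}a\,\lambda .
\]
\end{lem}

The field adds to $S$ a rank-one matrix in a direction where $SG$ is small, averaged so that coinciding eigenvalues cause no singularity. The proof is in Appendix~\ref{app:field}.

\begin{proof}[Proof of Theorem~\ref{th:PI}]
Put $s=a/6\ge4$, $\lambda_0=a^2/(768N)$ and
\[
\zeta_1=\log(\lambda_0/\lambda),\qquad\zeta_2=\log\{\tau/(Nq)\},\qquad\zeta=\max\{\zeta_1,\zeta_2\}.
\]
We check the assumptions of Lemma~\ref{lem:hardy} twice. For $\zeta_1$, use the field of Lemma~\ref{lem:field}. It has $|v|\le1$, and $\dv_\Pi v\ge a/3=2s$ where $\lambda\le\lambda_0$. Since $0\preceq v\preceq S$, \eqref{eq:mono} gives $\lambda(S+tv)\le(1+t)\lambda(S)$ for $t\ge0$, so $\partial_v\zeta_1\ge-1$. For the $1$-Lipschitz function $\zeta_2$, use the unit field $v=-S/\sqrt q$. It has $\dv_\Pi v=(\tau-Nq/2)/\sqrt q$, which is at least $N/2\ge2s$ where $\tau\ge Nq$. Adding the two conclusions,
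\begin{equation}\label{eq:tail}
\EE[f^21_{\{\zeta\ge t\}}]\le\frac{288}{a^2}\EE|\nabla f|^2+\frac4{e^{st}-1}\EE f^2 .
\end{equation}

The set $\{\zeta\le t+1\}$ is compact. Indeed $G$ is bounded by \eqref{eq:red}, so a lower bound on $\lambda$ bounds $S$ from below. An upper bound on $\tau$ bounds $S$ from above, because $A_0\succ0$ in case (G), while $u\ell_i'(u)\to\infty$ and $\sum_{i\ge0}A_i\succ0$ in case (E). On this set the weight in Lemma~\ref{lem:weight}, including its prefactor, is at most
\[
w_t:=C_1e^{2t}/\gamma,\qquad C_1=7\cdot768\,e^6 .
\]

Let $f$ be bounded and Lipschitz with $\EE f=0$, and let $\chi=\min\{1,(t+1-\zeta)_+\}$. Then $|\nabla\chi|\le2\cdot1_{\{\zeta\ge t\}}$. Lemma~\ref{lem:weight}, applied to $\chi f$, gives
\[
\EE f^2\le2\Var(\chi f)+2\EE[f^21_{\{\zeta\ge t\}}]\le4w_t\,\EE|\nabla f|^2+(16w_t+2)\,\EE[f^21_{\{\zeta\ge t\}}].
\]
Choose $t$ by $e^{st/2}=17+128C_1/\gamma$. As $s\ge4$, this implies $e^{st}\ge17+128w_t$. When \eqref{eq:tail} is substituted, the coefficient of $\EE f^2$ on the right is therefore at most $1/2$. Since $a\ge24$ and $a^{-2}\le1/\gamma$, we obtain $\EE f^2\le Cw_t\,\EE|\nabla f|^2$. Finally,
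\[
w_t=\frac{C_1}\gamma\Big(17+\frac{128C_1}\gamma\Big)^{24/a}\le\frac C{\gamma_*}.\qedhere
\]
\end{proof}

\section{Ergodicity Results for MpCN}\label{sec:erg}

\subsection{Main Results}

\begin{theo}\label{th:main}
Let $\Pi$ be of Maronna type with index $\beta$, with $N$ admissible and $a\ge24$. If $p\ge2q+2$ and $h\le h_0$, then
\[
\gap(P)\ge c\,h^2\gamma_* .
\]
In particular, if $N\ge2q+24$, $p\ge2q+2$ and $h=h_0$, then
\[
\gap(P)\ge\frac{c\,\beta^{1+24/a}}{q^2}\ \text{ in case (E)},\qquad
\gap(P)\ge\frac{c}{q^2nKL^{2+48/a}}\ \text{ in case (G) with }n\le N.
\]
\end{theo}

\begin{proof}
The first claim follows from Proposition~\ref{prop:transfer} and Theorem~\ref{th:PI}, since $h^2\gamma_*\le h^2N\le1$. If $N\ge2q+24$, then $N$ is admissible and $a\ge\max\{24,N/2\}$. Hence $\gamma\ge\beta N/4$ and $h_0^2\gamma\ge c\beta/q^2$. In case (E), use $\min\{1,\gamma\}\ge\beta$. In case (G), use $\min\{1,\gamma\}\ge1/(4KL^2)$ and $(4K)^{24/a}\le(4+4N^2)^{48/N}\le C$.
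\end{proof}

The choice $p=2q+2$, $\rho=1-ph_0^2$ gives $h=h_0$. In Example~\ref{ex:ell}, an iteration then costs $O(q^3+nq^2)$ arithmetic operations and $n$ evaluations of $g$. There, $n\ge q+25$ implies $N\ge2q+24$, and $n\ge26$ implies $a\ge24$.

A bound on the mixing time needs a starting law. A Wishart law is enough.

\begin{cor}\label{cor:mix}
Under the assumptions of the first part of Theorem~\ref{th:main}, in case (G), let $\Pi_0=W_q(N,(2G_0)^{-1})$ with $G_0=\frac12A_0+\frac1n\sum_iA_i/\sigma_i$. For $\varepsilon\in(0,1)$,
\[
\|\Pi_0P^j-\Pi\|_{\mathrm{TV}}\le\varepsilon\qquad\text{whenever}\qquad j\ge\frac{C\{NqL+\log(1/\varepsilon)\}}{h^2\gamma_*}.
\]
\end{cor}

\begin{proof}
Concavity gives $0\le\ell_i(u)-\ell_i(0)\le(1+u/\sigma_i)/n$. Therefore
\[
\tfrac12\tr(A_0S)\le\Phi(S)-\Phi(0)\le1+\tr(G_0S),
\]
and $\dif\Pi_0/\dif\Pi\le e\det(2G_0A_0^{-1})^{N/2}\le e^{1+NqL/2}=:M$. Now use $\|\Pi_0P^j-\Pi\|_{\mathrm{TV}}\le M^{1/2}\{1-\gap(P)\}^j$.
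\end{proof}

If no explicit rate is required, the restrictions on $N$ and on the tuning can be dropped.

\begin{theo}\label{th:GE}
Let $\Pi$ be of Maronna type with $A_0\succ0$, for any $N>q-1$. For all $p\ge q$ and $\rho\in[0,1)$, MpCN has a positive spectral gap and is geometrically ergodic. In particular this holds for every Wishart and Inverse-Wishart target.
\end{theo}

The proof is in Appendix~\ref{app:GE}.

\subsection{Example Cases}

In these examples $N\ge2q+24$, $p\ge2q+2$ and $h=h_0$.

\begin{enumerate}
\item \emph{Stretched exponential tails.} For $g(u)\propto\exp(-u^\beta/2)$ with $e^{-N}\le\beta\le1$, we obtain $C_P\le C/(\beta N)$ and $\gap(P)\ge c\beta/q^2$ for every data set.

The first bound has the correct order under Jeffreys' prior. Write $S=e^tS_0$ with $\det S_0=1$. Given $S_0$, the variable $e^{\beta t}$ has a Gamma law with shape $Nq/(2\beta)$. The logarithm of a Gamma variable has variance at least the reciprocal of the shape. So $f=\log\det S=qt$ has $\Var f\ge2q/(\beta N)$, while $|\nabla f|^2=q$. Truncating $f$ gives $C_P\ge2/(\beta N)$.

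\item \emph{Student's law.} Here $\ell(u)=\frac{\nu+q}2\log(1+u/\nu)$ up to a constant. We may take $\sigma_i=2\nu/\{n(\nu+q)\}$. Then $K\le1+(\nu+q)/2$ and
\[
L=\log\Big\{8+4\Big(1+\frac q\nu\Big)\lambda_{\max}\Big(T\sum_iy_iy_i^\top\Big)\Big\},\qquad
\gap(P)\ge\frac{c}{nq^2(\nu+q)L^{2+48/a}} .
\]
The factor $L^{48/a}$ is bounded when $L\le e^N$. Outliers enter only through the logarithm of their size, and the data need not be in general position.

\item \emph{The factors $n$ and $L^2$ are needed.} Take $q=\nu=T=1$, $r=2$ and $n$ even. Let $N/2$ observations equal $\sqrt R$, where $R\ge N^2$, and let the others equal $0$. The density of $t=\log S$ is proportional to
\[
\exp\{-e^t/2-(N/2)\log(1+e^{-t}/R)\}.
\]
This function is at most $1$, and it is at least $1/e$ on $[\log(N/R),0]$. The normalised density is thus at most $C/L$, so $\Var t\ge cL^2$. On the other hand,
\[
\mathcal E(t)\le\tfrac12\EE(\log\epsilon)^2\le\tfrac12\EE(\epsilon+\epsilon^{-1}-2)=b\le4h^2 .
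\]
Hence $\gap(P)\le C/(nL^2)$, which matches the previous example when $L\le e^N$.

\item \emph{A hierarchical prior.} The prior of \citet{hw} has $\mu$-density proportional to $\det(S)^{(\nu+q-1)/2}\prod_{k=1}^q(1+\nu s_k^2S_{kk})^{-(\nu+q)/2}$. Combine it with $n_0$ centred Gaussian observations spanning $\RR^q$. The posterior is in case (G), with $N=\nu+q-1+n_0$, $A_0=\sum_iy_iy_i^\top$ and $q$ non-linear terms. If $L\le e^N$, the gap is at least $c/\{q^3(\nu+q)L^2\}$.
\end{enumerate}

\section{Conclusions and Future Work}\label{sec:concl}

For the elliptical posteriors studied here, with $n\ge q+25$, one blind algorithm with one tuning rule has a polynomial relaxation time for all data and for tails from Gaussian to polynomial. The numerical constants have not been optimised, and $h_0$ is not meant as a practical recommendation. Several questions remain.
\begin{itemize}
\item[(i)] We have taken the location as known. We have also excluded unbounded generators, such as the one behind Tyler's estimator, and tails lighter than Gaussian.
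\item[(ii)] Admissibility of $N$ is used only for the complex upcasting. We do not know whether Proposition~\ref{prop:BL} holds for all $N>q-1$.
\item[(iii)] In case (G), we do not know the best power of $q$. It would also be useful to find when the factor $n$ disappears for data drawn from the model in growing dimension.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

Let $\delta=h/8$ and $\mathsf d(S,S_1)\le\delta$. By symmetry, suppose that $\pi(S)\ge\pi(S_1)$, so that $\alpha(S,\cdot)\le\alpha(S_1,\cdot)$. Both $P(S,\cdot)$ and $P(S_1,\cdot)$ then dominate the measure
\[
m=\alpha(S,\cdot)\,\{Q(S,\cdot)\wedge Q(S_1,\cdot)\}.
\]
By Lemmas~\ref{lem:Q} and~\ref{lem:acc}, its mass is at least $1/8-1/16=1/16$.

It suffices to consider measurable $f$ with values in $[0,1]$. Put
\[
\eta(S)=4\Big[\int\{f(S')-f(S)\}^2P(S,\dif S')\Big]^{1/2},\qquad\text{so that}\quad\EE\eta^2=32\,\mathcal E(f).
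\]
The triangle inequality in $L^2(m)$ shows that
\begin{equation}\label{eq:haj}
|f(S)-f(S_1)|\le\eta(S)+\eta(S_1)\qquad\text{whenever }\mathsf d(S,S_1)\le\delta .
\end{equation}
Let $B_t=\{f-\eta>t\}$ and $\phi_t=(1-\mathsf d(\cdot,B_t)/\delta)_+$, with $\phi_t=0$ if $B_t$ is empty. The function $\bar f=\int_0^1\phi_t\,\dif t$ is bounded and Lipschitz.

If $t<f(S)-\eta(S)$, then $\phi_t(S)=1$. If $t\ge f(S)+\eta(S)$, then $\phi_t(S)=0$ by \eqref{eq:haj}. Hence $|\bar f-f|\le\eta$. Also $|\nabla\phi_t|\le1/\delta$, and $\nabla\phi_t=0$ almost everywhere on the set where $\phi_t\in\{0,1\}$. By Fubini's theorem, $|\nabla\bar f|\le2\eta/\delta$ almost everywhere. Therefore
\[
\sqrt{\Var f}\le\sqrt{\EE\eta^2}+\sqrt{\Var\bar f}\le\big(1+2\sqrt{C_P(\Pi)}/\delta\big)\sqrt{32\,\mathcal E(f)},
\]
which is the claim. \qed

\section{Proof of Lemma \ref{lem:field}}\label{app:field}

Let $\phi_S$ be the density of $\xi\sim N(0,G(S)^{-1})$ on $\RR^q$. Put $X=\xi^\top S^{-1}\xi$, $k=\lceil a/32\rceil$ and
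\[
m_j(S)=\int X^j\phi_S(\xi)\,\dif\xi,\qquad v_0(S)=\int\xi\xi^\top X^{k-1}\phi_S(\xi)\,\dif\xi,\qquad v=v_0/m_k .
\]
The field $v$ is smooth and positive semi-definite, and $\tr(S^{-1}v)=1$.

\emph{Moments.} The variable $X$ has the law of $\sum_jz_j^2/\lambda_j$, where the $z_j$ are independent standard normal variables and the $\lambda_j$ are the eigenvalues of $SG$. Write this as $z_1^2/\lambda+X'$, with $X'\ge0$ independent of $z_1$. Then
\[
\frac{m_k}{k!}=\sum_{j=0}^kb_j\frac{\EE X'^{\,k-j}}{(k-j)!},\qquad b_j=\frac{\EE z_1^{2j}}{j!\,\lambda^j},\qquad\frac{b_{j+1}}{b_j}=\frac{2j+1}{(j+1)\lambda}\ge\frac1\lambda .
\]
Comparison with the corresponding sum for $k-1$ gives the first inequality below, and H\"older's inequality gives the second:
\begin{equation}\label{eq:mom}
m_{k-1}\le\lambda m_k/k,\qquad m_1m_{k-1}\le m_k .
\end{equation}

\emph{Divergence of $v_0$.} The Lebesgue density of $\Pi$ is $\varrho\propto\det(S)^{a/2}e^{-\Phi}$. For fixed $\xi$, let $\partial$ denote differentiation in $S$ in the direction $\xi\xi^\top$. Then
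\[
\dv_\Pi v_0=\int\varrho^{-1}\partial(\varrho X^{k-1}\phi_S)\,\dif\xi .
\]
With $s_i=\xi^\top A_i\xi$ and $t_i=\tr(A_iG^{-1})$, we have
\[
\partial\log\varrho=\frac a2X-\xi^\top G\xi,\qquad\partial X=-X^2,\qquad\partial\log\phi_S=\frac12\sum_i\ell_i''(u_i)\,s_i(t_i-s_i).
\]
By \eqref{eq:mar}, $-\ell_i'(u_i)/u_i\le\ell_i''(u_i)\le0$. Also $s_i(t_i-s_i)\le t_i^2/4$, and the Cauchy--Schwarz inequality gives $t_i^2\le u_i\tr(A_iG^{-1}S^{-1}G^{-1})$. Hence
\[
\partial\log\phi_S\ge-\frac18\sum_i\ell_i'(u_i)\tr(A_iG^{-1}S^{-1}G^{-1})\ge-\frac18\tr(S^{-1}G^{-1})=-\frac{m_1}8 .
\]
Since $X^{k-1}$ is homogeneous of degree $2k-2$ in $\xi$,
\[
\int X^{k-1}\,\xi^\top G\xi\,\phi_S\,\dif\xi=(q+2k-2)\,m_{k-1}.
\]
Combining these relations with \eqref{eq:mom},
\[
\frac{\dv_\Pi v_0}{m_k}\ge\frac a2-(k-1)-\frac18-\frac{q+2k-2}k\,\lambda .
\]

\emph{Normalisation.} As $0\preceq v\preceq S$, \eqref{eq:mono} shows that replacing $S$ by $S+tv$, $t\ge0$, reduces each ordered eigenvalue of $SG$ by a factor at most $1+t$. Thus $m_k(S+tv)\le(1+t)^km_k(S)$ and $\partial_v\log m_k\le k$. It follows that
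\[
\dv_\Pi v=\frac{\dv_\Pi v_0}{m_k}-\partial_v\log m_k\ge\frac a2-2k+\frac78-\Big(2+\frac qk\Big)\lambda .
\]
Finally, $2k\le a/16+2$ and $a\ge24$ give $a/2-2k+7/8\ge3a/8$, while $2+q/k\le2+32q/a\le32N/a$. \qed

\section{Proof of Theorem \ref{th:GE}}\label{app:GE}

Here constants may depend on the target. By invariance, take $A_0=I_q$. We first show that $C_P(\Pi)<\infty$.

Write $S=e^H$. Let $x_1\ge\dots\ge x_q$ be the eigenvalues of $H$, and let $R=\|H\|_F=\mathsf d(I_q,S)$. In the coordinate $H$, the measure $\mu$ has Lebesgue density proportional to
\[
\prod_{i<j}\frac{\sinh\{(x_i-x_j)/2\}}{(x_i-x_j)/2},
\]
and the derivative of $\log(\sinh x/x)$ is at most $1$. Along a ray from $H=0$, each $\log\tr(A_ie^H)$ is convex in $R$. Since $\ell_i(e^t)$ is convex and increasing, $\sum_i\ell_i(u_i)$ is convex in $R$. It is also bounded below, so its radial derivative is at least $-C/R$. The inward unit radial field $v$ therefore satisfies
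\[
R\,\dv_\Pi v\ge\frac12\sum_{i=1}^qx_i(e^{x_i}-c_i)-C,\qquad c_i=N+q+1-2i\ge c_q=N-q+1>0 .
\]
Now $x(e^x-c_i)\ge c_q|x|-C$ for all real $x$, and $\sum_i|x_i|\ge R$. So $\dv_\Pi v\ge c_q/4$ for $R\ge R_0$, with some $R_0>0$.

Apply Lemma~\ref{lem:hardy} with $\zeta=R-R_0$, $s=c_q/8$ and $t$ such that $e^{st}\ge5$. Let $f$ be bounded and Lipschitz, centred to have mean zero on the ball $B=\{R\le R_0+t\}$. Then
\[
\EE[f^21_{B^c}]\le C\,\EE|\nabla f|^2+\tfrac12\EE f^2 .
\]
On $B$ the density is bounded above and below, so the ordinary Poincar\'e inequality on a ball gives $\EE[f^21_B]\le C\,\EE|\nabla f|^2$. Adding the two bounds proves that $C_P(\Pi)<\infty$.

Fix $p\ge q$. By Proposition~\ref{prop:transfer}, MpCN has a positive gap for $\rho=0$ and some sufficiently large $p'\ge p$. For $\rho=0$, the proposal density with respect to $\mu$ is a constant multiple of
\[
\big\{\det(SS')^{1/2}/\det(S+S')\big\}^{p}
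\]
\citep[Lemma 3.1]{bk}. The ratio in braces is at most $1$, so the density for $p$ dominates a positive multiple of the density for $p'$. The acceptance probabilities agree, so the Dirichlet forms are ordered in the same way. Hence the kernel with parameters $p$ and $\rho=0$ has a positive gap. By \citet[Proposition 5.4]{bk}, a gap for $\rho=0$ implies a gap for every $\rho\in[0,1)$. A reversible positive kernel with a gap is geometrically ergodic \citep{rr}. \qed

\end{document}
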